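\documentclass{article}
\usepackage[letterpaper,left=1.5in,right=1.5in,top=1in,bottom=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,thmtools,thm-restate}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\newcommand{\mb}[1]{\boldsymbol{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Modeling matrices by hypergraphs with small hyperedges and small subdeterminants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Every hyperedge can be split into hyperedges of size at most three, but doing so may increase the subdeterminants of the incidence matrix.
We ask when a different reformulation avoids this increase.
A hypergraph models a matrix if the matrix arises from its incidence matrix by pivoting and by deleting, permuting, and negating rows and columns.
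We show that every totally unimodular matrix is modeled by a unimodular hypergraph of linear size whose hyperedges have at most six vertices.
Six is best possible, and three suffices exactly when the matrix has no $R_{10}$ minor.
We also determine the matrices modeled by unimodular laminar hypergraphs.
No bound on the hyperedge size exists once subdeterminants of two are allowed: for $k$ disjoint claws together with one hyperedge containing all vertices, every model with bounded subdeterminants has a hyperedge of size $\Omega(k^{1/4})$.
\end{abstract}

\section{Introduction}

For an integer matrix $\mb A$, let $\Delta(\mb A)$ be the largest absolute value of a subdeterminant of $\mb A$.
The matrices with $\Delta(\mb A)\le1$ are {\it totally unimodular (TU)}.
A hypergraph $G$ is {\it unimodular} if its vertex-hyperedge incidence matrix $\mb M(G)$ is TU.
Unimodularity is easiest to describe when the hyperedges are small: if they have size at most three, then odd cycles are the only obstruction~\cite[\S5.3]{Berge}.
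Caoduro, Neuwohner, and Paat~\cite{CNP} call a hypergraph {\it disjoint} (respectively, {\it laminar}) if its hyperedges of size at least four are pairwise disjoint (respectively, pairwise disjoint or nested).
They find all obstructions for these two classes.
The smallest new one is a {\it tree house}, namely a claw $K_{1,3}$ with a hyperedge on all four vertices.

Our starting point is that large hyperedges can always be removed from an integer program.
Replace a hyperedge $e_1\mathbin{\dot\cup}e_2$ by $e_1\cup\{w_1\}$, $\{w_1,w_2\}$, and $e_2\cup\{w_2\}$, where $w_1$ and $w_2$ are new vertices.
Homogeneous equations at $w_1$ and $w_2$ force the variables of the two halves to agree.
However, this step may create new subdeterminants.
We ask the following question.
\begin{quote}
\emph{Can large hyperedges be removed while keeping the subdeterminants small?}
\end{quote}

To make the question precise, view a matrix $\mb M$ as a system $\mb y=\mb M\mb x$.
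{\it Pivoting} on a nonsingular, possibly empty, submatrix $\mb S$ solves this system for the variables in the columns of $\mb S$.
The result is an equivalent system $\mb y'=\mb M'\mb x'$ in which those variables have traded places with the variables in the rows of $\mb S$.

\begin{definition}\label{def:model}
A matrix $\mb M$ {\bf models} $\mb A$ if, up to permuting and negating rows and columns, $\mb A$ is a submatrix of a matrix obtained from $\mb M$ by pivoting.
A hypergraph $G$ models $\mb A$ if $\mb M(G)$ does.
\end{definition}

Deleting a column fixes a variable to zero, and deleting a row leaves a variable unconstrained.
Thus, every linear program given by $\mb y=\mb A\mb x$ and bounds on $(\mb x,\mb y)$ is also a program of this form for $\mb M$.
If $\mb M$ is TU, then the integer solutions correspond as well.

Our first result answers the question affirmatively for all TU matrices.
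We write $N(\mb A)$ for the column matroid of $[\mb I~\mb A]$.
The matroid $R_{10}$ is $N(\mb R)$ for the TU matrix
\[
\mb R\coloneqq\begin{bmatrix}1&1&1&1&1\\1&1&1&0&0\\1&0&1&1&0\\1&0&0&1&1\\1&1&0&0&1\end{bmatrix}.
\]

\begin{restatable}{theorem}{ThmSix}\label{thm:six}
Every TU matrix $\mb A\in\mathbb Z^{m\times n}$ is modeled by a unimodular hypergraph with $O(m+n)$ vertices and hyperedges in which all hyperedge sizes and vertex degrees are at most $6$.
If $N(\mb A)$ has no $R_{10}$ minor, then $6$ can be replaced by $3$.
\end{restatable}

Bipartite graphs model only network matrices.
By Theorem~\ref{thm:six}, hyperedges of size three already reach every TU matrix that avoids $R_{10}$.
Our second result determines what larger hyperedges add.
For $X\subseteq E(R_{10})$, let $R_{10}^X$ arise from $R_{10}$ by replacing each element of $X$ with two elements in series.

\begin{restatable}{theorem}{ThmClasses}\label{thm:classes}
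Let $\mb A$ be a TU matrix.
\begin{enumerate}[(i),leftmargin=*]
\item For $r\in\{3,4\}$, some unimodular hypergraph with hyperedges of size at most $r$ models $\mb A$ if and only if $N(\mb A)$ has no $R_{10}$ minor.
\item Some unimodular hypergraph with hyperedges of size at most $5$ models $\mb A$ if and only if $N(\mb A)$ has no minor $R_{10}^X$ with $X=E(R_{10})$.
\item Some unimodular laminar hypergraph models $\mb A$ if and only if, for every minor $R_{10}^X$ of $N(\mb A)$, the set $X$ lies in a six-element circuit of $R_{10}$.
In this case, the hypergraph can be chosen to be disjoint.
\end{enumerate}
\end{restatable}

In particular, the hyperedge size $6$ in Theorem~\ref{thm:six} is best possible.
Moreover, unimodular laminar and unimodular disjoint hypergraphs model the same matrices, although their obstructions differ~\cite{CNP}.

The answer changes as soon as $\Delta=2$.
Let $G_k$ consist of $k$ vertex-disjoint claws and one hyperedge $h$ containing all $4k$ vertices.
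In other words, $G_k$ is the disjoint hypergraph formed by $k$ tree houses whose large hyperedges have been merged.

\begin{restatable}{theorem}{ThmLower}\label{thm:lower}
We have $\Delta(\mb M(G_k))=2$ for all $k\ge1$.
There is an absolute constant $c$ with the following property.
If an integer matrix $\mb M$ with at most $r$ non-zeros per column and $\Delta(\mb M)\le D$ models $\mb M(G_k)$, where $D\ge2$, then
\[
k\le r^4\cdot D^{c\log D}.
\]
\end{restatable}

Hence, bounded subdeterminants force a hyperedge of size $\Omega(k^{1/4})$, and bounded hyperedge sizes force a subdeterminant of $2^{\Omega(\sqrt{\log k})}$.
There is no restriction on the size of $\mb M$, on the number of non-zeros in its rows, or on the determinant of the pivot.

Section~\ref{sec:prelim} collects the matroid theory that we use.
We prove the three theorems in Sections~\ref{sec:six}, \ref{sec:classes}, and~\ref{sec:lower}, and close with open questions in Section~\ref{sec:future}.

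\subsection{Connections to bounded subdeterminants}

De Loera and Onn~\cite{DO} represent every rational polytope using hyperedges of size three.
The authors of~\cite{CNP} observe that this construction can increase $\Delta$, which they give as a reason to study disjoint hypergraphs with larger hyperedges.
Theorem~\ref{thm:lower} shows that, already for disjoint hypergraphs, an unbounded increase occurs in all models with small hyperedges.
Note that a model works for all bounds on the variables simultaneously.
The theorem does not address reductions tailored to a single right-hand side.

Fiorini et al.~\cite{FJWY} solve integer programs with bounded subdeterminants and two non-zeros per row or per column in polynomial time, and Kober~\cite{Kober} allows a constant number of exceptional rows and columns.
The matrix $\mb M(G_k)$ has just one exceptional column.
By Theorem~\ref{thm:lower}, passing to a model does not reduce such matrices to column-sparse ones with bounded subdeterminants.

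\subsection{Earlier work on sparse TU matrices}

Yannakakis~\cite{Yan} decomposes a subclass of TU matrices into incidence matrices of graphs and their transposes, along cut vertices and two-edge cuts of the associated bipartite graph.
Our models are assembled along the same kinds of cuts.
Aboulker et al.~\cite{ARTTV} study balanceable matrices with at most three non-zeros per row and column, where $R_{10}$ also plays an exceptional role.
These works analyze matrices that are already sparse.
We are not aware of earlier work determining which matrices have sparse TU models.
Our construction rests on Seymour's decomposition theorem~\cite{Seymour} in the form given by Aprile and Fiorini~\cite{AF}.
The proof of Theorem~\ref{thm:lower} uses no structure theory.
It repeatedly splits sets on which some vector is far from constant, an idea familiar from the stable regularity lemma of Malliaris and Shelah~\cite{MS}.

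\section{Preliminaries}\label{sec:prelim}

We write $[k]\coloneqq\{1,\dots,k\}$.
A {\it line} of a matrix is a row or a column.
The {\it graph of a matrix} is the bipartite graph on its lines with one edge per non-zero entry.
A {\it junction} is a line with at least three non-zeros.

We refer to~\cite{Oxley} for the following standard facts.
The elements of $N(\mb M)$ are the lines of $\mb M$, and the rows form a basis.
A $\{0,1\}$-matrix $\mb M$ is a {\it standard matrix} of the binary matroid represented by $[\mb I~\mb M]$ over $\mathbb F_2$.
This matroid is regular if and only if $\mb M$ can be signed to be TU.
By a theorem of Camion, the signing is unique up to negating lines.
Pivoting changes the basis and preserves total unimodularity, so we obtain the following.

\begin{observation}\label{obs:minor}
Let $\mb M$ and $\mb A$ be TU.
Then $\mb M$ models $\mb A$ if and only if $N(\mb A)$ is isomorphic to a minor of $N(\mb M)$.
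\end{observation}

Adding a leaf to the graph of a standard matrix is a series or parallel extension, so it preserves regularity.
The generalized parallel connection of two regular matroids along an element or a triangle is also regular; up to parallel elements, it is a $2$-sum or a $3$-sum.

A {\it cycle} of a binary matroid is a disjoint union of circuits.
A {\it decomposition} of $N$ is a forest whose nodes are binary matroids, called {\it pieces}, with the following properties.
Adjacent pieces share exactly one element or exactly one triangle, and non-adjacent pieces are disjoint.
The elements of $N$ are the unshared elements.
The cycles of $N$ are those symmetric differences of one cycle from each piece that contain no shared element.
Repeated $1$-, $2$-, and $3$-sums along a forest give such a decomposition.

\begin{theorem}[Seymour~\cite{Seymour}; Aprile and Fiorini~{\cite[Theorem 6]{AF}}]\label{thm:seymour}
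Let $N$ be a $3$-connected regular matroid other than $R_{10}$.
Then $N$ has no $R_{10}$ minor.
Moreover, $N$ arises from a tree of graphic and cographic matroids by performing a $3$-sum for each edge of the tree.
\end{theorem}

Here, both parts of a $3$-sum have at least seven elements.
The matroid $R_{10}$ is element-transitive, and its circuits and cocircuits have size four or six.

\begin{lemma}\label{lem:R}
If a standard matrix of $R_{10}$ is TU or has an all-ones column, then it equals $\mb R$ up to permutations.
\end{lemma}
\begin{proof}
Each line has zero or two $0$s, and no two rows or columns are equal.
Hence, the $0$s form a $2$-regular bipartite graph without $4$-cycles on either $4+4$ or $5+5$ lines.
This graph is a single cycle.
In the first case, the matrix is $\mb R$.
In the second case, it is the circulant in which row $i$ has $1$s in columns $i-1,i,i+1$ modulo $5$.
This matrix has no all-ones column, and its rows $1,3,4$ and columns $2,3,5$ give a determinant of $\pm2$.
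\end{proof}

\section{A proof of Theorem~\ref{thm:six}}\label{sec:six}

\ThmSix*

We decompose $N(\mb A)$, extend each piece to a matroid with a sparse standard matrix, and glue these matrices along rows that end up with two non-zeros.
We work over $\mathbb F_2$ until the last step, which takes care of the signs.

\subsection{Preparing the pieces}

\begin{lemma}\label{lem:decomp}
Every regular matroid $N$ has a decomposition with $O(|E(N)|)$ elements in total in which each piece is
\begin{enumerate}[(a),leftmargin=*]
\item graphic, or
\item the bond matroid of a graph in which every shared triangle consists of the edges at a vertex of degree three, or
\item a copy of $R_{10}$ that is a part of a decomposition of $N$ by $1$- and $2$-sums.
\end{enumerate}
\end{lemma}
\begin{proof}
Decompose $N$ by $1$- and $2$-sums into $3$-connected matroids.
Those with at most three elements are graphic.
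Apply Theorem~\ref{thm:seymour} to the others, except for copies of $R_{10}$.
The total size is linear because the parts of a $2$-sum have at least three elements and those of a $3$-sum at least seven.
It remains to arrange (b), which we do following an idea in~\cite{AF}.

Write the simplification of a cographic piece as the bond matroid of a loopless $3$-edge-connected graph $H$.
Each shared triangle is parallel to a $3$-edge cut of $H$.
No two such cuts $\delta(S)$ and $\delta(S')$ cross.
Otherwise, submodularity would give $|\delta(S\cap S')|=|\delta(S\setminus S')|=3$, and $|\delta(S)|$ would be even.

Suppose a shared triangle is parallel to a cut $\delta(S)$ with at least two vertices on each side.
Let $H_1$ and $H_2$ arise from $H$ by shrinking $S$ and its complement, respectively, to a vertex.
The cut space of $H$ is the sum of the cut spaces of $H_1$ and $H_2$.
Thus, we can replace the piece by two pieces with graphs $H_1$ and $H_2$ that share a new triangle parallel to $\delta(S)$.
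Every $3$-edge cut of $H$ is a cut of $H_1$ or $H_2$, so we can distribute the old elements without separating a shared triangle.
The sum of $|V(H)|-2$ over the pieces is unchanged and both new summands are positive.
Hence, after linearly many steps, each shared triangle is parallel to the star of a vertex.

If several shared triangles are parallel to the same star, then move them to a new piece of rank two, attached along one new triangle.
This piece is graphic.
Finally, subdivide each edge of $H$ into the elements of its parallel class, placing every element of a shared triangle next to the center of its star.
\end{proof}

For every shared triangle, fix an ordering $p_1,p_2,p_3$ of its elements.

\begin{lemma}\label{lem:piece}
Each piece $P$ in Lemma~\ref{lem:decomp} is a minor of a regular matroid with a standard matrix $\mb M_P$ that has $O(|E(P)|)$ lines, none of them zero, and satisfies the following.
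\begin{enumerate}[label=\textit{(P\arabic*)},leftmargin=*]
\item\label{P1} In every shared triangle, $p_1$ and $p_2$ are rows with two $1$s each, and $p_3$ is a column with support $\{p_1,p_2\}$.
\item\label{P2} Every other element of $P$ is a row with a single $1$.
\item\label{P3} In cases (a) and (b), each line has at most three $1$s, and the junctions induce a forest.
In case (c), each line has at most six $1$s, and the junctions induce $\mb R$.
\end{enumerate}
\end{lemma}
\begin{proof}
To {\it expose} an element, attach to it a path in the graph of the matrix, of length two if the element is a row and three if it is a column.
The far end of this path is a row with a single $1$.
It arises by series and parallel extensions, so it can take over the role of the element in the minor $P$.
In case (c), there are no triangles, and we take $\mb R$ and expose all ten elements.

In cases (a) and (b), let $H$ be the graph of the piece, without isolated vertices.
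In case (a), replace the edges of each shared triangle by a new vertex joined to its three corners.
In both cases, each shared triangle now corresponds to a vertex of degree three, which we call {\it marked}.
No two marked vertices are adjacent.
Expand each unmarked vertex into a tree so that all degrees are at most three, and then subdivide every edge twice.
Identify each element of $P$ outside the shared triangles with the middle edge of its path.

Next, modify the graph at each marked vertex $v$.
\begin{itemize}[leftmargin=*]
\item In case (a), for $i\in[2]$, let $u_i$ be the neighbor of $v$ leading to the corner common to $p_i$ and $p_3$.
Add the edge $u_1u_2$, and set $p_i\coloneqq vu_i$ and $p_3\coloneqq u_1u_2$.
\item In case (b), for $i\in[2]$, let $u_i$ be the neighbor of $v$ on the path that replaced $p_i$.
Add a vertex $v'$ with edges $p_i\coloneqq v'u_i$ and $p_3\coloneqq v'v$.
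\end{itemize}
Finally, add an apex, and join it by an edge $a_x$ to every vertex $x$ other than the vertices $u_1,u_2,v'$.
Call the resulting graph $H^+$.
We recover $H$ by deleting the apex, deleting the edges $vu_i$ in case (b), and contracting all remaining edges that are not elements of $P$.

The edges $a_x$ and $vu_i$, together with the edges $v'v$ in case (b), form a spanning tree of $H^+$.
Consider the matrix of its fundamental cycles, with the tree edges as rows in case (a) and as columns in case (b).
This is a standard matrix of the cycle matroid or the bond matroid of $H^+$, respectively.
Let $x_i$ be the neighbor of $u_i$ away from $v$ on the subdivided edge.
The fundamental cycles are as follows.
\[
\begin{array}{l|l}
\text{non-tree edge}&\text{tree edges on its cycle}\\\hline
u_ix_i& vu_i,\ a_v,\ a_{x_i}\\
u_1u_2\text{ in case (a)}& vu_1,\ vu_2\\
v'u_i\text{ in case (b)}& v'v,\ vu_i\\
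\text{any other edge }xy& a_x,\ a_y
\end{array}
\]
Property~\ref{P1} can be read off this table.
Expose the elements outside the shared triangles to obtain~\ref{P2}.
Each line now has at most three $1$s.
The junctions are the edges $u_ix_i$, the exposed middle edges, and the edges $a_x$ for which $x$ had degree three after the subdivision.
The only adjacent junctions are the pairs $a_v$ and $u_ix_i$.
This proves~\ref{P3}.
\end{proof}

\subsection{Gluing and removing signs}\label{ssec:glue}

Apply Lemmas~\ref{lem:decomp} and~\ref{lem:piece} to $N(\mb A)$.
Combine the matrices $\mb M_P$ by identifying lines that represent the same shared element and filling all unspecified entries with $0$.
Along each edge of the forest, this is a generalized parallel connection, so the resulting binary matroid is regular.
Deleting the shared elements and reducing each $\mb M_P$ to its minor $P$ leaves exactly the cycles of $N(\mb A)$.
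Thus, $N(\mb A)$ is a minor, and it remains one after we delete the columns $p_3$.

After this deletion, every identified row has two $1$s by~\ref{P1} and~\ref{P2}.
Hence, the bounds in~\ref{P3} still hold, and the junctions induce a disjoint union of trees and copies of $\mb R$.
Sign the matrix to be TU.
By negating lines, we can make all non-zero entries between two junctions positive.
This is clear for a tree, and it follows from Camion's theorem for a copy of $\mb R$.

Every remaining $-1$ lies in a line with at most two non-zeros.
First treat the columns with at most two non-zeros.
Negate those that are non-positive.
Replace each column $\mb e_x-\mb e_y$ by the two columns $\mb e_x+\mb e_w$ and $\mb e_y+\mb e_w$, where $w$ is a new row; this is the splitting operation used in~\cite{CNP}.
A pivot in row $w$ recovers the old matrix.
The new matrix is TU: a submatrix avoiding row $w$ only gains unit or zero columns, and any other determinant can be expanded along row $w$, after subtracting one new column from the other if both are present.
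Then treat the rows with at most two non-zeros by the transposed operations.

The result is a TU $\{0,1\}$-matrix of linear size with no zero column.
New lines have two $1$s, and the other lines keep their number of non-zeros.
The matrix models $\mb A$ by Observation~\ref{obs:minor}.
If $N(\mb A)$ has no $R_{10}$ minor, then case (c) never occurs, and each line has at most three $1$s.
This proves Theorem~\ref{thm:six}.\qed

\section{A proof of Theorem~\ref{thm:classes}}\label{sec:classes}

\ThmClasses*

Necessity rests on the fact that a minor $R_{10}^X$ is visible in the matrix without pivoting.

\begin{lemma}\label{lem:visible}
Let $\mb M$ be a TU $\{0,1\}$-matrix such that $N(\mb M)$ has a minor $R_{10}^X$.
Then some $5\times5$ submatrix of $\mb M$ is a standard matrix of $R_{10}$ in which every column representing an element of $X$ has a further $1$ in $\mb M$, in a row where the other four columns vanish.
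\end{lemma}
\begin{proof}
We work over $\mathbb F_2$ and may assume that $N(\mb M)$, or equivalently the graph of $\mb M$, is connected.
Decompose $N(\mb M)$ by $2$-sums into a tree of $3$-connected matroids.
Contracting one element of each series pair of $R_{10}^X$ gives a minor $R_{10}$.
Every tree edge has at most one element of this minor on one of its sides, and we direct the edge to the other side.
The sink has an $R_{10}$ minor, so it equals $R_{10}$ by Theorem~\ref{thm:seymour}.

The ten elements of the sink partition the lines of $\mb M$ into sets $E_e$, where $E_e$ contains the element $e$ of our minor.
By the definition of a $2$-sum, there are vectors $\mb z_e$ representing $R_{10}$ and subspaces $V_e$ such that the whole space is the direct sum of $\langle\mb z_e:e\in E(R_{10})\rangle$ and the $V_e$, and
\[
\langle E_e\rangle=\langle\mb z_e\rangle\oplus V_e.
\]
Let $e\in X$ have series partner $e'$.
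Using $e'$ in place of $e$ gives an $R_{10}$ minor with the same nine other elements.
It has the same sink, so $e'\in E_e$.
Since $\{e,e'\}$ is independent, we have $V_e\neq\{\mb 0\}$.

The rows of $\mb M$ form a basis.
Hence, $E_e$ contains either $\dim V_e$ or $\dim V_e+1$ rows, and the latter happens for a set $B$ of exactly five elements.
For $e\in B$, the vector $\mb z_e$ is a non-empty sum of rows in $E_e$.
Select one of these rows.
The sums have disjoint supports, so $B$ is a basis of $R_{10}$.

For $f\notin B$, the rows in $E_f$ together with $\mb z_f$ form a basis of $\langle E_f\rangle$.
Thus, some column in $E_f$ equals $\mb z_f$ plus a sum of rows in $E_f$.
Select such a column.
No column outside $E_f$ has a $1$ in a row of $E_f$.
If $f\in X$, then $E_f$ contains a row, and connectivity lets us select a column for which the sum of rows is non-empty.
The selected lines form the standard matrix of $R_{10}$ for the basis $B$ and have the required property.
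\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
Let a unimodular hypergraph $G$ model $\mb A$, and let $R_{10}^X$ be a minor of $N(\mb A)$.
By Observation~\ref{obs:minor}, Lemma~\ref{lem:visible} applies to $\mb M(G)$.
The resulting submatrix is $\mb R$ by Lemma~\ref{lem:R}.
Let $g$ be the hyperedge of its all-ones column.
Then $|g|\ge5$, and $|g|\ge6$ if $X=E(R_{10})$.
This proves necessity in (i) and (ii).

If one of the other four columns represents an element of $X$, then its hyperedge contains three vertices of $g$, misses two others, and contains a vertex outside $g$.
This is impossible if $G$ is laminar.
In that case, $X$ lies in the six-element circuit formed by $g$ and the five rows, which proves necessity in (iii).

Sufficiency in (i) follows from Theorem~\ref{thm:six}.
For (ii) and (iii), first assume that $N(\mb A)$ is simple, and apply Lemma~\ref{lem:decomp}.
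Consider a piece $R_{10}$, and let $X$ be its set of shared elements.
The matroid attached at $e\in X$ is connected and has at least two other elements, no two of which are parallel.
It therefore has a circuit of size at least three through $e$.
Hence, $R_{10}^X$ is a minor of $N(\mb A)$.

We now change the treatment of this piece in Lemma~\ref{lem:piece}.
For a six-element circuit $C$ and $f\in C$, the basis $C\setminus\{f\}$ has standard matrix $\mb R$ with all-ones column $f$, by Lemma~\ref{lem:R}.
For (ii), choose $f\notin X$ and $C\ni f$, and expose all elements except $f$.
Every column then has at most five $1$s.
For (iii), choose $C\supseteq X$ and any $f\in C$, and expose only the elements of $C$.
Then the all-ones column of $\mb R$ is the only column with more than three $1$s, and it meets no shared row.
In both cases, all shared elements are exposed, so Section~\ref{ssec:glue} applies and gives the desired hypergraph.

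Finally, we restore the elements lost by simplification.
An element parallel to a row becomes a singleton hyperedge, and an element parallel to a column becomes a copy of that column.
In (iii), only columns with three $1$s are copied.
A loop is modeled by a singleton hyperedge on a new vertex.
\end{proof}

\section{A proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\ThmLower*

Set $\mb A\coloneqq\mb M(G_k)$.
A single tree house has determinant $\pm2$, and submatrices avoiding $h$ are TU.
In a nonsingular submatrix that uses $h$, the cofactors of $h$ lie in $\{0,\pm1\}$ and span the left kernel of the other columns.
They are therefore the signs of the bipartition of a connected subgraph of one claw, and their sum has absolute value at most $2$.
Hence, $\Delta(\mb A)=2$.

For the inequality, we view a model as a collection of vectors that builds $h$ through short linear relations.
We show that some of these vectors must distinguish large sets of claws, in enough directions to produce a factor of $2$.
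Repeating this on nested sets of claws multiplies the factors.

\subsection{Short relations}

Let $\mb M'$ arise from $\mb M$ by pivoting on $\mb S$ and negating lines so that $\mb A$ is a submatrix of $\mb M'$.
Let $\mb W$ consist of the $4k$ rows of $[\mb I~\mb M']$ that belong to $\mb A$.
The columns of $[\mb I~\mb A]$ are among those of $\mb W$.
Set
\[
q\coloneqq|\det\mb S|\le D\qquad\text{and}\qquad Q\coloneqq\{j/q:j\in\mathbb Z,\ |j|\le D\}.
\]
Up to sign, the maximal minors of $[\mb I~\mb M']$ are those of $[\mb I~\mb M]$ divided by $q$.
Thus, all subdeterminants of $\mb W$ lie in $Q$.

The kernel of $[\mb I~\mb M]$ is spanned by vectors with at most $r+1$ non-zeros, one for each column of $\mb M$.
Pivoting only permutes and negates coordinates of this kernel.
Dropping rows of $[\mb I~\mb M']$ adds the span of the corresponding unit vectors.
Hence,
\begin{equation}\label{eq:short}
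\ker\mb W\text{ is spanned by vectors with at most $r+1$ non-zeros.}
\end{equation}

Write each column of $\mb W$ as $\mb w=(\mb w^1,\dots,\mb w^k)$, where $\mb w^i\in Q^4$ is its restriction to claw $i$.
We call $\mb w^i$ the {\it value} of $\mb w$ at $i$.
There are at most $\sigma\coloneqq(2D+1)^4$ values.
Let $\mb 1\coloneqq(1,1,1,1)$.

\begin{lemma}\label{lem:split}
Let $J\subseteq[k]$ with $|J|\ge2$, and let $U\subseteq\mathbb R^4$ be a subspace with $\mb 1\notin U$.
Then some column of $\mb W$ takes two values $\mb z,\mb z'$ with $\mb z-\mb z'\notin U$, each at no fewer than $|J|/((r+2)\sigma)$ indices in $J$.
\end{lemma}
\begin{proof}
Call a value {\it frequent} for $\mb w$ if $\mb w$ takes it at no fewer than $|J|/((r+2)\sigma)$ indices in $J$.
The other values of $\mb w$ occupy fewer than $|J|/(r+2)$ indices.
Thus, for any $r+1$ columns, there is an index at which all of them take frequent values.

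Assume that the lemma fails.
Then the frequent values of each column $\mb w$ lie in a single class $\varphi(\mb w)\in\mathbb R^4/U$.
Evaluating at an index as above shows that $\varphi$ preserves every linear relation among at most $r+1$ columns.
By~\eqref{eq:short}, it preserves all linear relations among the columns.
The value $\mb 0$ is frequent for every unit column, and the column $h$ is the sum of the $4k$ unit columns.
Hence, $\varphi(h)=0$.
But $h$ takes the value $\mb 1$ everywhere, which contradicts $\mb 1\notin U$.
\end{proof}

\subsection{Finding a factor of two}

Let $f_0$ be the coordinate function of $\mathbb R^4$ for the center of a claw, and let $f_1,f_2,f_3$ be those for its leaves.
Define
\[
\Lambda\coloneqq\{f_1,f_2,f_3\}\cup\Big\{f_0-\sum_{j\in L}f_j:L\subseteq[3]\Big\}.
\]
For distinct $i_1,\dots,i_n\in[k]$, functions $\lambda_1,\dots,\lambda_n\in\Lambda$, and columns $\mb w_1,\dots,\mb w_n$ of $\mb W$, we have
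\begin{equation}\label{eq:Q}
\det\big(\lambda_a(\mb w_b^{i_a})\big)_{a,b\in[n]}\in Q.
\end{equation}
Indeed, each $\lambda\in\Lambda$ has the form $\lambda(\mb x)=\pm\det(\mb c_1,\mb c_2,\mb c_3,\mb x)$ for three columns of $[\mb I~\mb A]$ inside a claw.
For $f_j$, take the other three unit vectors.
For $f_0-\sum_{j\in L}f_j$, take the edges to the leaves in $L$ and the unit vectors of the other leaves.
Append these columns for the claws $i_a$, and all unit vectors of the other claws, to $\mb w_1,\dots,\mb w_n$.
Up to sign, the resulting square matrix has the determinant in~\eqref{eq:Q}, which is therefore zero or a maximal minor of $\mb W$.

\begin{lemma}\label{lem:two}
Let $\mb v_1,\dots,\mb v_u$ be a basis of a subspace $U\subseteq\mathbb R^4$ with $\mb 1\in U$.
Among the non-zero numbers $|\det(\lambda_a(\mb v_b))_{a,b\in[u]}|$ with $\lambda_1,\dots,\lambda_u\in\Lambda$, one is at least twice another.
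\end{lemma}
\begin{proof}
Assume not, and regard all functions as functions on $U$.
The set $\Lambda$ spans the dual of $U$.
Fix linearly independent members of $\Lambda$, and expand in terms of them all members of $\Lambda$ in their span.
By extending to a basis and using Cramer's rule, we see that
\begin{equation}\label{eq:ratio}
\text{any two non-zero coefficients have absolute ratio less than $2$.}
\end{equation}
One of these coefficients is $1$.
Among three non-zero numbers with sum zero, one has at least twice the absolute value of another.
In particular, if $\gamma$ and $\gamma-1$ both occur as coefficients, then $\gamma\in\{0,1\}$.

\smallskip\noindent\textbf{Case 1: $f_1,f_2,f_3$ are linearly dependent.}
Since $f_j(\mb 1)=1$, the coefficients of a minimal dependency sum to zero.
By~\eqref{eq:ratio}, it cannot involve all three functions, so we may assume $f_1=f_2$.
Let $\mu\in\{f_0,f_0-f_3\}$.
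Then $\mu$, $\mu-f_1$, and $\mu-2f_1$ all belong to $\Lambda$.
If $\mu$ and $f_1$ were independent, then $\mu-2f_1$ would violate~\eqref{eq:ratio}.
Hence, $\mu=\gamma f_1$, where both $\gamma$ and $\gamma-1$ lie in $\{0,1\}$.
It follows that $f_0=f_1=f_0-f_3$, contradicting $f_3(\mb 1)=1$.

\smallskip\noindent\textbf{Case 2: $f_1,f_2,f_3$ are linearly independent.}
If $u=4$, then the determinant of
\[
f_0,\quad f_0-f_1-f_2,\quad f_0-f_1-f_3,\quad f_0-f_2-f_3
\]
is $\pm2$ times that of $f_0,f_1,f_2,f_3$, a contradiction.
If $u=3$, write $f_0=\sum_{j\in[3]}\gamma_jf_j$.
Comparing $f_0$ with $f_0-f_j$ gives $\gamma_j\in\{0,1\}$.
Thus, $\Lambda$ contains all subset sums of the functions $(2\gamma_j-1)f_j$.
The determinant of the three pairwise sums is $\pm2$ times that of $f_1,f_2,f_3$, again a contradiction.
\end{proof}

\subsection{Multiplying the factors}

Suppose that $t\ge1$ is an integer with
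\begin{equation}\label{eq:k}
k\ge4(r+2)^4\sigma^{4t}.
\end{equation}
We select columns and claws in $t$ rounds.
A round receives a set $J$, which is $[k]$ in the first round.
It starts with $J^+\coloneqq J^-\coloneqq J$ and $U\coloneqq\{\mb 0\}$, and it repeats the following steps while $\mb 1\notin U$.
\begin{enumerate}[1.,leftmargin=*]
\item Apply Lemma~\ref{lem:split} to $J^+$ and $U$, and select the resulting column $\mb w$.
\item Let $\mb z^-$ be a most common value of $\mb w$ on $J^-$.
One of the two values given by the lemma, say $\mb z^+$, satisfies $\mb v\coloneqq\mb z^+-\mb z^-\notin U$.
\item Keep in $J^+$ only the indices where $\mb w$ has value $\mb z^+$, and in $J^-$ only those where it has value $\mb z^-$.
Replace $U$ by $U+\langle\mb v\rangle$.
\end{enumerate}
The round ends after $u$ repetitions with $1\le u\le4$.
At this point, $J^+$ and $J^-$ are disjoint, and
\[
|J^+|\ge\frac{|J|}{((r+2)\sigma)^4},\qquad|J^-|\ge\frac{|J|}{\sigma^4}.
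\]
Select $u$ claws in $J^+$, and pass $J^-$ to the next round.
By~\eqref{eq:k}, we have $|J^+|\ge4$ throughout all $t$ rounds, so every step is possible.

In total, we select distinct claws $i_1,\dots,i_n$ and columns $\mb w_1,\dots,\mb w_n$ with $n\le4t$.
Let $\mb z_b^-$ and $\mb v_b$ be the vectors associated with $\mb w_b$.
For $\lambda_1,\dots,\lambda_n\in\Lambda$, define $n\times n$ matrices by
\[
\mb Y_{a,b}\coloneqq\lambda_a(\mb w_b^{i_a})\qquad\text{and}\qquad\mb K_{a,b}\coloneqq\lambda_a(\mb z_b^-).
\]
The entry $(\mb Y-\mb K)_{a,b}$ is $0$ if $i_a$ was selected in a later round than $\mb w_b$, and it is $\lambda_a(\mb v_b)$ if they were selected in the same round.
Hence, $\mb Y-\mb K$ is block triangular.
Applying Lemma~\ref{lem:two} to each diagonal block gives two choices of $\lambda_1,\dots,\lambda_n$ for which the numbers $|\det(\mb Y-\mb K)|$ are non-zero and have ratio at least $2^t$.

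On the other hand, $\mb K$ has rank at most $4$.
By multilinearity and Laplace expansion, $\det(\mb Y-\mb K)$ is a signed sum of at most $(n+1)^8\le(5t)^8$ terms, each of which is a minor of $\mb Y$ times a minor of $\mb K$ of order at most $4$.
By~\eqref{eq:Q}, the minors of $\mb Y$ lie in $Q$.
So do the entries of $\mb K$, because $\mb z_b^-$ is a value of $\mb w_b$.
Thus, $q^5|\det(\mb Y-\mb K)|$ is an integer of size at most $24(5t)^8D^5$.
Comparing our two choices yields
\[
2^t\le24(5t)^8D^5.
\]
This inequality fails for $t=\lceil c'\log D\rceil$ if $c'$ is a sufficiently large absolute constant.
For this $t$, the assumption~\eqref{eq:k} must be false, so
\[
k<4(r+2)^4(2D+1)^{16t}\le r^4\cdot D^{c\log D}
\]
for a suitable absolute constant $c$.
This proves Theorem~\ref{thm:lower}.\qed

\section{Future directions}\label{sec:future}

We do not know whether the rates in Theorem~\ref{thm:lower} are tight.
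Splitting $h$ as in the introduction gives hyperedges of size at most three and subdeterminants $2^{O(k)}$, whereas our lower bound is $2^{\Omega(\sqrt{\log k})}$.
Similarly, it is possible that bounded subdeterminants force a hyperedge of size linear in $k$.

A second question concerns laminar models, whose hyperedges may be arbitrarily large.
By Theorem~\ref{thm:classes}, some TU matrices have no unimodular laminar model.
Is there nevertheless a function $F$ such that every integer matrix $\mb A$ is modeled by a laminar hypergraph $G$ with $\Delta(\mb M(G))\le F(\Delta(\mb A))$?
Our lower bound does not decide this, since it depends on the short relations in~\eqref{eq:short}.

\end{document}
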